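\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,times}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\nn}[1]{\|#1\|_{L^2}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\viol}{\mathrm{viol}}

\title{Stochastic Zeroth-order Constraint Extrapolation:\\ A Short Proof of the Oracle Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

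\begin{document}
\maketitle

\begin{abstract}
The main theorem of Nguyen and Balasubramanian (2022) states that the \texttt{SZO-ConEx} method solves a convex problem with $n$ variables and $m$ functional constraints to accuracy $\epsilon$ from $\cO((m+1)n/\epsilon^2)$ noisy function values. We give a short, self-contained proof for the same algorithm with the same parameters. A shift of the dual variable turns constraint extrapolation into a virtual queue. One quadratic inequality for the size of this queue then controls the multipliers, the objective gap and the constraint violation. We also recover the explicit bounds of the original theorem, with one correction: their smoothing-bias term is false as printed, as we show by an example. The corrected bounds hold for all smoothing parameters. The printed ones hold once the prescribed smoothing parameters are reduced by a constant factor, which costs no oracle calls.
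\end{abstract}

\section{Introduction}\label{sec:intro}
We revisit the oracle complexity of the convex program
\begin{equation}\label{eq:problem}
\min_{x\in X} f_0(x)\quad\text{such that}\quad f_i(x)\le 0,\quad i=1,\dots,m,
\end{equation}
where $X\subset\R^n$ is convex and compact, and each $f_i(x)=\E[F_i(x,\xi_i)]$ is seen only through samples of $F_i$. \citet{nb}, referred to below as NB, solve \eqref{eq:problem} by feeding Gaussian-smoothing gradient estimates to the constraint extrapolation (ConEx) method of \citet{bdl}. Their Theorem~3.1 bounds the objective gap and the constraint violation explicitly, and deduces the complexity $\cO((m+1)n/\epsilon^2)$. All our references to NB are to the arXiv version of October 2022.

The difficulty in this theorem is a feedback loop. The multipliers are never projected onto a bounded set, the noise in the primal step grows with them, and that noise in turn drives the multipliers. Our purpose is to resolve this loop with one scalar inequality.

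\subsection{Related works}
The only earlier proof of the theorem that we know is that of NB, which follows \citet{bdl}. It has three parts: an inequality for the primal-dual gap at an arbitrary comparison point, an auxiliary projected dual sequence that permits a random comparison point, and a discrete Gr\"onwall argument for the noise.

The closest ancestor of our argument is the analysis of the drift-plus-penalty method by \citet{neely}. He bounds the violation by a virtual queue, and uses a Lagrange multiplier to get a quadratic inequality for that queue. His method minimizes exactly in each round and has no extrapolation, so the feedback loop does not arise. Queues driven by linearized stochastic constraints appear in \citet{ynw}. Our shift of the dual variable is also known. It identifies the reflected method of \citet{mt} with the method of \citet{tseng} run with recycled evaluations; see \citet{bohm}, and \citet{rl} for a related equivalence with augmented Lagrangians. The smoothing estimates follow \citet{ns}.

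Other works control the multipliers through the design of the algorithm. \citet{no} and \citet{amw} anchor first-order iterates to the initial point. \citet{agd} develop accelerated, batched zeroth-order methods that use a known bound on the multipliers. These analyses do not cover the iterates studied by NB.

\subsection{Methodology and Main Contributions}
We observe that the shifted ConEx multiplier satisfies the two inequalities on which Neely's argument rests. If the largest $L^2$ norm of this queue is taken as the unknown, the feedback loop only changes the leading coefficient of the quadratic inequality from $1$ to $95/96$. This yields the following.
\begin{itemize}
\item Theorem~\ref{thm:main} bounds the multipliers, the gap and the violation together. Its step sizes need no knowledge of the optimal multiplier $y^*$, and its violation bound is linear in $\|y^*\|$, where that of NB is quadratic.
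\item Corollary~\ref{cor:nb} derives the explicit bounds and the oracle complexity of NB by substitution.
\item Proposition~\ref{prop:false} shows that the bias term printed in NB has to be corrected. The other proofs do not depend on it.
\end{itemize}

\section{Preliminaries and Methodology}\label{sec:prelim}
\textbf{Notations:} Write $f=(f_1,\dots,f_m)^\top$. Vector inequalities and the positive part $[\cdot]_+$ are understood coordinatewise. The norm $\|\cdot\|$ is Euclidean, and $\nn{Z}=(\E\|Z\|^2)^{1/2}$.

\begin{assumption}\label{as:oracle}
For $0\le i\le m$, the function $F_i(\cdot,\xi_i)$ is almost surely $M_i$-Lipschitz with $L_i$-Lipschitz gradient on $\R^n$. Its mean is $f_i$, and $\operatorname{Var}F_i(x,\xi_i)\le\sigma_{f_i}^2$ for $x\in X$.
\end{assumption}

\begin{assumption}\label{as:convex}
The functions $f_0,\dots,f_m$ are convex on $\R^n$, and $f_0(x)+\ip{y}{f(x)}$ has a saddle point $(x^*,y^*)$ on $X\times\R^m_+$.
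\end{assumption}

Put $r=\|y^*\|$. The saddle point property gives $f(x^*)\le0$ and $\ip{y^*}{f(x^*)}=0$, and hence
\begin{equation}\label{eq:saddle}
f_0(x)-f_0(x^*)\ge-\ip{y^*}{f(x)}\qquad(x\in X).
\end{equation}
Let $W(x,z)=\omega(x)-\omega(z)-\ip{\nabla\omega(z)}{x-z}$, where $\omega$ is continuously differentiable and $1$-strongly convex on $X$. Set $D^2=\max_{X\times X}W$ and $M_X=\max_X\|x\|$. Then $W(x,z)\ge\frac12\|x-z\|^2$, so $X$ has diameter at most $\sqrt2D$. Let $M_f,L_f,\sigma_f$ be the Euclidean norms of $(M_i),(L_i),(\sigma_{f_i})$ over $1\le i\le m$. To avoid trivial cases we take $D,M_f>0$.

Given $\nu_i>0$ and $u_i\sim N(0,I_n)$ independent of $\xi_i$, define
\[
g_i(x)=\E f_i(x+\nu_iu_i),\qquad G_i(x)=\frac{F_i(x+\nu_iu_i,\xi_i)-F_i(x,\xi_i)}{\nu_i}\,u_i .
\]
For the constraints, write $g=(g_1,\dots,g_m)^\top$, $G=[G_1,\dots,G_m]$ and $F_\nu(x)=(F_i(x+\nu_iu_i,\xi_i))_{i=1}^m$. The step sizes of NB are expressed through the constants
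\begin{align*}
s_i^2&=\nu_i^2L_i^2(n+6)^3+10(n+4)\Big[\sigma_i^2+\big(\tfrac{\nu_i}{2}L_i(n+3)^{3/2}+L_iD+M_i\big)^2\Big],& s^2&=\textstyle\sum_{i=1}^m s_i^2,\\
\sigma_{f,\nu}^2&=\textstyle\sum_{i=1}^m\big(4(n+2)M_i^2\nu_i^2+L_i^2\nu_i^4n^2\big)+2\sigma_f^2,& S^2&=\sigma_{f,\nu}^2+D^2s^2 .
\end{align*}
In their notation $s_i=\sigma_{i,\nu_i}$, $s=\|\sigma_\nu\|_2$, $S=\sigma_{X,f}$ and $D=D_X$. For NB, $\sigma_i^2$ bounds the variance of $\nabla F_i$; here it may be any nonnegative number. We measure the smoothing bias by
\[
b_i=\tfrac12\nu_i^2L_in\quad(0\le i\le m),\qquad b=\big(\textstyle\sum_{i=1}^mb_i^2\big)^{1/2}.
\]

\begin{lemma}\label{lem:smooth}
For $0\le i\le m$ and $x\in X$:
\begin{itemize}
\item[(a)] $g_i$ is convex with $L_i$-Lipschitz gradient, $f_i\le g_i\le f_i+b_i$, $\E G_i(x)=\nabla g_i(x)$ and $\E F_\nu(x)=g(x)$.
\item[(b)] $\E\|G_i(x)\|^2\le s_i^2/2$ and $\E\|F_\nu(x)-f(x)\|^2\le\sigma_{f,\nu}^2$. The same bounds hold for the centered vectors $G_i(x)-\nabla g_i(x)$ and $F_\nu(x)-g(x)$.
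\item[(c)] $M_i\le s_i/\sqrt{50}$ and $L_iD\le s_i/\sqrt{50}$.
\end{itemize}
\end{lemma}

\begin{remark}\label{rem:reading}
We read the hypotheses of NB as their proof uses them. First, the objective is convex too. Second, NB write $\E F_i(x,\xi_i)^2\le\sigma_{f_i}^2$ on all of $\R^n$, which would force a convex $f_i$ to be constant; our variance bound on $X$ is weaker. Third, NB allow a general norm in their notation, but their constants come from Gaussian moments of the Euclidean norm. With gradients measured in the dual norm, our proof of Theorem~\ref{thm:main} applies to any norm on $\R^n$ and any constants for which Lemma~\ref{lem:smooth} holds.
\end{remark}

\subsection{Algorithmic Methodology}
Algorithm~\ref{alg} is \texttt{SZO-ConEx} with the weights $\gamma_t=\theta_t=1$ prescribed by NB, and with rounds numbered from $1$. Round $t$ has two fresh, independent copies of $(\xi_i,u_i)_i$. The first gives $G_{0,t}=G_0(x_{t-1})$ and $\mathbf G_t=G(x_{t-1})$. The second gives $\bar F_t=F_\nu(x_{t-1})$ and $\bar{\mathbf G}_t=G(x_{t-1})$. A round therefore costs $4m+2$ function values. As in NB, the initialization shares the second sample of round~$1$.

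\begin{algorithm}[ht]
\caption{\texttt{SZO-ConEx} \citep{nb}}\label{alg}
\begin{algorithmic}[1]
\Require $x_0\in X$, $T\ge1$, and $\eta,\tau,\nu_0,\dots,\nu_m>0$.
\State $\bar\eta=L_0+L_f+\eta$,\quad $y_0=0$,\quad $\ell_{-1}=\ell_0=\bar F_1$.
\For{$t=1,\dots,T$}
\State $y_t=[\,y_{t-1}+(2\ell_{t-1}-\ell_{t-2})/\tau\,]_+$.
\State $x_t=\arg\min_{x\in X}\{\ip{V_t}{x}+\bar\eta W(x,x_{t-1})\}$, where $V_t=G_{0,t}+\mathbf G_ty_t$.
\State $\ell_t=\bar F_t+\bar{\mathbf G}_t^\top(x_t-x_{t-1})$.
\EndFor
\State \textbf{return} $\bar x_T=\frac1T\sum_{t=1}^Tx_t$.
\end{algorithmic}
\end{algorithm}

The next lemma says that a shifted multiplier behaves like a queue with arrivals $\ell_t$: it dominates the cumulative arrivals, and it obeys a drift bound.

\begin{lemma}\label{lem:queue}
Let $w_t=y_t+(\ell_t-\ell_{t-1})/\tau$. For $1\le k\le T$,
\[
\sum_{t=1}^k\ell_t\le\tau w_k,\qquad
\frac\tau2\|w_k\|^2\le\sum_{t=1}^k\Big(\ip{y_t}{\ell_t}+\frac{\|\ell_t-\ell_{t-1}\|^2}{2\tau}\Big).
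\]
\end{lemma}

\section{Main results}\label{sec:main}
\subsection{Convex Setting}
\begin{definition}
Let $\gap=\E[f_0(\bar x_T)-f_0(x^*)]$ and $\viol=\E\|[f(\bar x_T)]_+\|$. We call $\bar x_T$ $\epsilon$-optimal when both are at most $\epsilon$.
\end{definition}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:oracle} and~\ref{as:convex}, run Algorithm~\ref{alg} with any $\nu_0,\dots,\nu_m>0$ and
\[
\tau=\sqrt{96T}\,S,\qquad \eta\ge\sqrt{2T(s_0^2+48s^2)}\,/D .
\]
Define
\[
\cE=\frac{\bar\eta D^2}{T}+\frac{s_0^2}{2\eta}+b_0,\qquad
R=2+3r+\frac{3Tb}{\tau}+2\sqrt{\frac{T\cE}{\tau}} .
\]
Then $\nn{y_t}\le R$ for all $t\le T$, and
\begin{equation}\label{eq:main}
\gap\le\cE+\frac{\tau}{8T}+\frac{s^2R^2}{2\eta}+bR,\qquad\qquad \viol\le\frac{\tau R}{T}.
\end{equation}
\end{theorem}

To compare with NB, let $H=L_fDr/2$ and $A=(H^2+s_0^2+48s^2)^{1/2}$. Since $M_f\le s$ and $Ds\le S$, their step sizes reduce to
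\begin{equation}\label{eq:steps}
\tau=\sqrt{96T}\,S,\qquad\eta=\max\{\sqrt{2T}A,\,24s\}/D,
\end{equation}
which Theorem~\ref{thm:main} covers. Their bounds, with the bias terms set aside, are $U_1$ and $U_2$ below:
\begin{align*}
\zeta_0^2&=4e^2\big\{s_0^2+(14r^2+75)s^2+2\sqrt3\,s\,(2H+s_0+\sqrt{48}\,s)\big\},\\
P&=\frac{(L_0+L_f)D^2+24sD}{T}+\frac{\sqrt2D}{\sqrt T}\Big(A+\frac{\zeta_0^2}{A}\Big),\qquad\qquad U_1=P+\frac{\sqrt3\,S}{\sqrt{2T}},\\
U_2&=P+\Big(12\sqrt6(r+1)^2+\frac{13}{4\sqrt6}\Big)\frac{S}{\sqrt T}+\frac{\sqrt2DH^2}{A\sqrt T}+\frac{24sD(r+1)^2}{T}.
\end{align*}
Put $\beta(C)=2b_0+2Cb$ and $\alpha=8\sqrt3e^2s/A\le2e^2$. Inequalities (8) and (9) of NB then read
\begin{equation}\label{eq:printed}
\gap\le U_1+(\alpha+1)\,\beta(M_X),\qquad\viol\le U_2+(\alpha+T^{-1/2})\,\beta(M_X).
\end{equation}
(Their proof has $1$ in place of $T^{-1/2}$.) From their conditions (10) and (11) on the smoothing parameters we need only
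\begin{equation}\label{eq:nu}
\max_{0\le i\le m}\nu_i\le\frac{2}{(n+3)^{3/2}},\qquad
\nu_0^2\le\frac{c}{2L_0n\sqrt T},\qquad
\nu_i^2\le\frac{c}{2L_inM_X\sqrt{Tm}}\quad(i\ge1),
\end{equation}
where NB take $c=1$. By \emph{the data} we mean $D$, $M_X$, $r$, $L_0$, $M_0$, $\sigma_0$, $L_f$, $M_f$, $\sigma_f$ and $\sum_{i\ge1}\sigma_i^2$. As in NB, the constants in the complexity bound may depend on these.

\begin{corollary}[Theorem 3.1 of NB, with the bias term corrected]\label{cor:nb}
Under Assumptions~\ref{as:oracle} and~\ref{as:convex}, run Algorithm~\ref{alg} with the step sizes \eqref{eq:steps}.
\begin{itemize}
\item[(a)] For all $T\ge1$ and all smoothing parameters,
\[
\gap\le U_1+\beta(R)-Ds/\sqrt T,\qquad\viol\le U_2+\beta(3/2)-Ds/\sqrt T .
\]
\item[(b)] If \eqref{eq:nu} holds with $c=1$, then $R=\cO(1)$, and $\gap$ and $\viol$ are at most $\cO(\sqrt{n/T})$. An $\epsilon$-optimal point is thus found with $\cO((m+1)n/\epsilon^2)$ oracle calls.
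\item[(c)] There is $c\in(0,1]$, depending only on the data, such that \eqref{eq:nu} implies $\gap\le U_1$ and $\viol\le U_2$. In particular, \eqref{eq:printed} then holds as printed.
\end{itemize}
\end{corollary}

The factor $M_X$ in \eqref{eq:printed} comes from Lemma~8.1 of NB, where the norm of a \emph{dual} vector is bounded by the radius of the \emph{primal} set. This affects the statement as well as the proof.

\begin{proposition}\label{prop:false}
There is an instance satisfying Assumptions~\ref{as:oracle} and~\ref{as:convex}, with $\E F_i^2\le\sigma_{f_i}^2$ on $X$, for which both inequalities in \eqref{eq:printed} fail. This remains so under conditions (10) and (11) of NB, and with $1$ in place of $T^{-1/2}$. Moreover, the first inequality cannot be made valid for all smoothing parameters by replacing $M_X$ with a quantity independent of them and of $T$.
\end{proposition}

\subsection{Detailed Comparison to \citet{nb}}
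Each of the three parts of the earlier proof is removed.
\begin{itemize}
\item \textbf{The primal-dual gap inequality} (their Lemma 9.4) cancels the extrapolation error against primal steps from several rounds. That cancellation gives fast rates when gradients are exact. Here $s\ge\sqrt{50}M_f$, so the extrapolation error is already of the order of the noise, and Lemma~\ref{lem:queue} suffices.
\item \textbf{The auxiliary dual sequence} (their Lemmas 8.2 and 9.2) is needed to test the gap at a random multiplier. We bound the cumulative constraint values by the queue along each sample path, so no test multiplier occurs.
\item \textbf{The Gr\"onwall argument} (their Lemmas 8.3 and 9.3) is replaced by moving one term to the left side of \eqref{eq:quad} below.
\end{itemize}
We use no lemma from NB or from \citet{bdl}.

\section{Conclusion}
The convex guarantee for \texttt{SZO-ConEx} follows from a queue identity, the optimality condition of the proximal step, and one quadratic inequality. The argument is specific to the $T^{-1/2}$ regime of the zeroth-order theorem. It does not give the faster rates that \citet{bdl} prove for exact gradients.

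\clearpage
\begin{center}\Large\textbf{Supplementary Materials}\end{center}

\section{Proofs for Section~\ref{sec:prelim}}
\begin{proof}[\textbf{Proof of Lemma~\ref{lem:smooth}}]
(a) Averaging preserves convexity and the Lipschitz constant of the gradient. The bounds on $g_i$ follow by taking expectations in
\[
0\le f_i(x+\nu_iu_i)-f_i(x)-\nu_i\ip{\nabla f_i(x)}{u_i}\le\tfrac12L_i\nu_i^2\|u_i\|^2 .
\]
Gaussian integration by parts gives $\E G_i(x)=\E\nabla f_i(x+\nu_iu_i)=\nabla g_i(x)$, and $\E F_\nu=g$ by definition.

(b) Smoothness gives $\|G_i(x)\|\le|\ip{\nabla F_i(x,\xi_i)}{u_i}|\,\|u_i\|+\frac12\nu_iL_i\|u_i\|^3$. We have $\E[\ip{a}{u_i}^2\|u_i\|^2]=(n+2)\|a\|^2$ and $\E\|u_i\|^6=n(n+2)(n+4)$, so
\[
\E\|G_i(x)\|^2\le2(n+2)M_i^2+\tfrac12\nu_i^2L_i^2(n+6)^3\le s_i^2/2 .
\]
Also $\E|F_i(x+\nu_iu_i,\xi_i)-f_i(x)|^2\le2nM_i^2\nu_i^2+2\sigma_{f_i}^2$, and we sum over $i$. Centering does not increase a second moment.

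(c) This follows from $s_i^2\ge50(L_iD+M_i)^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:queue}}]
We have $w_0=0$ and $y_t=[z_t]_+$, where $z_t=w_{t-1}+\ell_{t-1}/\tau$. Hence
\[
w_t-w_{t-1}=\ell_t/\tau+(y_t-z_t),
\]
and the vector $y_t-z_t$ is nonnegative and orthogonal to $y_t$. Summing over $t$ and using nonnegativity gives the first claim. Orthogonality gives
\[
\tfrac2\tau\ip{y_t}{\ell_t}=2\ip{y_t}{w_t-w_{t-1}}=\|w_t\|^2-\|w_{t-1}\|^2-\|w_t-y_t\|^2+\|w_{t-1}-y_t\|^2 .
\]
Drop the last term and sum over $t$ to get the second.
\end{proof}

\section{Proofs for Section~\ref{sec:main}}
\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
For $1\le k\le T$ we bound
\[
\Delta_k=\E\sum_{t=1}^k\big(f_0(x_t)-f_0(x^*)\big)\qquad\text{and}\qquad C_k=\E\Big\|\Big[\sum_{t=1}^kf(x_t)\Big]_+\Big\|
\]
in terms of the single unknown
\[
Y=\tfrac12+\max_{1\le t\le T}\nn{w_t},
\]
and then solve for $Y$.

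\medskip\noindent\emph{Step 1: Moments.}
Put $d_t=x_t-x_{t-1}$ and
\[
\lambda_t=g(x_{t-1})+\nabla g(x_{t-1})^\top d_t,\qquad \delta_t=\ell_t-\lambda_t,\qquad v_t=\nabla g_0(x_{t-1})+\nabla g(x_{t-1})y_t,
\]
where $\nabla g=[\nabla g_1,\dots,\nabla g_m]$. Since $\|d_t\|\le\sqrt2D$ on every sample path and $\sqrt2M_f\le s/5$, Lemma~\ref{lem:smooth} gives
\begin{equation}\label{eq:ell}
\nn{\ell_t-f(x^*)}\le\sigma_{f,\nu}+\sqrt2DM_f+Ds\le2S,\qquad \nn{\delta_t}\le\sigma_{f,\nu}+Ds\le2S .
\end{equation}
The first bound also holds for $t=0$. Thus $\nn{\ell_t-\ell_{t-1}}\le4S\le\tau/2$, and so $\nn{y_t}\le Y$. Moreover $Y<\infty$, because $\|y_t\|\le\|y_{t-1}\|+\|2\ell_{t-1}-\ell_{t-2}\|/\tau$.

The first sample of round $t$ is independent of $(x_{t-1},y_t)$, so $\E[V_t\mid x_{t-1},y_t]=v_t$. From $\|V_t\|^2\le2\|G_{0,t}\|^2+2\|y_t\|^2\sum_{i\ge1}\|G_i(x_{t-1})\|^2$ and its centered version we get
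\begin{equation}\label{eq:V}
\max\{\E\|V_t\|^2,\ \E\|V_t-v_t\|^2\}\le s_0^2+s^2Y^2 .
\end{equation}
For $t\ge2$, the second sample of round $t$ is independent of $x_0,\dots,x_t$, $y_t$ and $\delta_1,\dots,\delta_{t-1}$ jointly. Hence $\E\ip{y_t}{\delta_t}=0$ for $t\ge2$, and $\delta_1,\dots,\delta_T$ are orthogonal in $L^2$. For $t=1$, the relations $y_1=[\ell_0]_+/\tau$ and $f(x^*)\le0$ give $\nn{y_1}\le2S/\tau$ by \eqref{eq:ell}. Therefore
\begin{equation}\label{eq:noise}
\Big\|\sum_{t=1}^k\delta_t\Big\|_{L^2}\le2\sqrt T\,S\le\frac\tau2,\qquad\E\sum_{t=1}^k\ip{y_t}{\delta_t}\le\frac{4S^2}{\tau}.
\end{equation}

\medskip\noindent\emph{Step 2: The objective.}
The optimality condition $\ip{V_t+\bar\eta(\nabla\omega(x_t)-\nabla\omega(x_{t-1}))}{x-x_t}\ge0$ can be written as
\begin{equation}\label{eq:prox}
\ip{V_t}{x_t-x}\le\bar\eta\,[W(x,x_{t-1})-W(x,x_t)-W(x_t,x_{t-1})]\qquad(x\in X).
\end{equation}
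By Lemma~\ref{lem:smooth}(a) and $g_i(x^*)\le b_i$ for $i\ge1$,
\begin{align*}
f_0(x_t)-f_0(x^*)&\le\ip{\nabla g_0(x_{t-1})}{x_t-x^*}+\tfrac{L_0}{2}\|d_t\|^2+b_0,\\
\lambda_{t,i}&\le\ip{\nabla g_i(x_{t-1})}{x_t-x^*}+b_i .
\end{align*}
Add these with weights $1$ and $y_{t,i}\ge0$. The inner products sum to $\ip{v_t}{x_t-x^*}$. Writing $v_t=V_t+(v_t-V_t)$ and applying \eqref{eq:prox} at $x^*$, we obtain
\begin{align*}
f_0(x_t)-f_0(x^*)+\ip{y_t}{\lambda_t}\le{}&\bar\eta\,[W(x^*,x_{t-1})-W(x^*,x_t)]+b_0+b\|y_t\|\\
&+\ip{v_t-V_t}{x_{t-1}-x^*}+\Big(\ip{v_t-V_t}{d_t}-\tfrac\eta2\|d_t\|^2\Big).
\end{align*}
On the second line, the first term has mean zero and the second is at most $\|v_t-V_t\|^2/(2\eta)$. On the left, Lemma~\ref{lem:queue}, \eqref{eq:ell} and \eqref{eq:noise} give
\[
\E\sum_{t=1}^k\ip{y_t}{\lambda_t}\ge\frac\tau2\nn{w_k}^2-\frac{(8k+4)S^2}{\tau}\ge\frac\tau2\Big(\nn{w_k}^2-\frac14\Big),
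\]
since $12TS^2=\tau^2/8$. Summing over $t\le k$ and using \eqref{eq:V} yields
\begin{equation}\label{eq:obj}
\Delta_k+\frac\tau2\Big(\nn{w_k}^2-\frac14\Big)\le T\Big(\cE+\frac{s^2Y^2}{2\eta}+bY\Big).
\end{equation}

\medskip\noindent\emph{Step 3: The constraints.}
Taking $x=x_{t-1}$ in \eqref{eq:prox} shows that $\|d_t\|\le\|V_t\|/\eta$. As $Y\ge\frac12$, the condition on $\eta$ gives $s_0^2+s^2Y^2\le2Y^2\eta^2D^2/T$. Hence
\[
\E\|d_t\|^2\le\sqrt2D\,\nn{V_t}/\eta\le2D^2Y/\sqrt T .
\]
By Lemma~\ref{lem:smooth}(a), $f_i(x_t)\le g_i(x_t)\le\ell_{t,i}-\delta_{t,i}+\frac{L_i}{2}\|d_t\|^2$. Sum over $t$ and apply Lemma~\ref{lem:queue}. Since $p\le q$ implies $\|[p]_+\|\le\|q\|$, we get
\begin{equation}\label{eq:con}
C_k\le\tau\nn{w_k}+\Big\|\sum_{t=1}^k\delta_t\Big\|_{L^2}+\frac{L_f}{2}\sum_{t=1}^k\E\|d_t\|^2\le\tau Y+\sqrt T\,L_fD^2\,Y\le\frac98\,\tau Y .
\end{equation}
Here we used \eqref{eq:noise} and $L_fD^2\le Ds\le S$.

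\medskip\noindent\emph{Step 4: Solving for $Y$.}
By \eqref{eq:saddle} and \eqref{eq:con}, $\Delta_k\ge-rC_k\ge-\frac98r\tau Y$. Insert this into \eqref{eq:obj} at an index $k$ with $\nn{w_k}=Y-\frac12$, where $\nn{w_k}^2-\frac14=Y^2-Y$. Since $\eta\tau\ge96Ts^2$, we find
\begin{equation}\label{eq:quad}
Y^2\le\Big(1+\frac{9r}{4}+\frac{2Tb}{\tau}\Big)Y+\frac{2T\cE}{\tau}+\frac{Y^2}{96}.
\end{equation}
Move the last term to the left. For $p,q\ge0$, the inequality $Y^2\le pY+q$ implies $Y\le p+\sqrt q$. As $\frac98\cdot\frac{96}{95}\le\frac43$, it follows that
\[
\frac98\,Y\le\frac43\Big(1+\frac{9r}{4}+\frac{2Tb}{\tau}+\sqrt{\frac{2T\cE}{\tau}}\Big)\le R .
\]
In particular $\nn{y_t}\le R$. By convexity, $\gap\le\Delta_T/T$ and $\viol\le C_T/T$, so \eqref{eq:obj} and \eqref{eq:con} give \eqref{eq:main}.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:nb}}]
(a) Lemma~\ref{lem:smooth}(c) and $24s\le\sqrt{12}A$ give $\bar\eta D\le4\sqrt TA$. We also have
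\[
\frac{sD}{\tau}\le\frac1{\sqrt{96T}},\qquad\frac{Ts^2}{\eta\tau}\le\frac1{96},\qquad\frac{Tb}{\tau}\le\frac R3,\qquad
\frac{R^2}{2}\le8+18r^2+18\Big(\frac{Tb}{\tau}\Big)^2+\frac{8T\cE}{\tau}.
\]
Together these imply
\[
\frac{s^2R^2}{2\eta}\le\frac{(8+18r^2)s^2}{\eta}+\frac{bR}{16}+\frac{4sA}{\eta}+\frac1{12}\Big(\frac{s_0^2}{2\eta}+b_0\Big).
\]
Since $2H+s_0+\sqrt{48}s\ge A$, we have $\zeta_0^2\ge s_0^2+(8+18r^2)s^2+4sA$. Put $K=\bar\eta D^2/T+\zeta_0^2/\eta$. Using $2\sqrt{T\cE/\tau}\le1+T\cE/\tau$ for the second bound, \eqref{eq:main} gives
\[
\gap\le K+\frac{\tau}{8T}+\beta(R),\qquad\viol\le K+\frac{3(r+1)\tau}{T}+\beta(3/2).
\]
Now $\tau/(8T)=\sqrt3S/\sqrt{2T}$ and $3\tau/T=12\sqrt6S/\sqrt T$. Finally, by \eqref{eq:steps},
\[
K\le P-\frac{D\zeta_0^2}{A\sqrt{2T}}\le P-\frac{Ds}{\sqrt T}.
\]

(b) For any $c\le1$, condition \eqref{eq:nu} gives $b_0\le c/(4\sqrt T)$, $b\le c/(4M_X\sqrt T)$, and
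\[
10nM_i^2\le s_i^2\le22L_i^2+10(n+4)\big[\sigma_i^2+(L_i+L_iD+M_i)^2\big],\qquad\sigma_{f,\nu}^2\le M_f^2+L_f^2+2\sigma_f^2 .
\]
So $s_0=\cO(\sqrt n)$ and $s,S,A=\Theta(\sqrt n)$, with constants depending only on the data. Hence $\eta,\bar\eta,\tau=\Theta(\sqrt{nT})$, $\cE=\cO(\sqrt{n/T})$ and $R=\cO(1)$. Both bounds in \eqref{eq:main} are then $\cO(\sqrt{n/T})$. It suffices to run $T=\cO(n/\epsilon^2)$ rounds, each with $4m+2$ oracle calls.

(c) We have $\beta(3/2)\le\beta(R)\le c\,(1+R/M_X)/(2\sqrt T)$, and $R$ is bounded by the data uniformly in $c\le1$. For small enough $c$ this is at most $DM_f/\sqrt T\le Ds/\sqrt T$. Apply (a).
\end{proof}

\section{Auxiliary results}
The following example serves only to justify the correction of the bias term. In it, smoothing makes a feasible problem infeasible.

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:false}}]
Take $n=1$, $m=2$, $X=[-1,0]$, $\omega(x)=x^2/2$, and the noiseless functions
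\[
f_0(x)=-x,\qquad f_1(x)=\int_0^x\min\{[z]_+,1\}\,dz,\qquad f_2(x)=-ax,\qquad a\in[0,1].
\]
The assumptions hold with $M_i=\sigma_{f_i}=L_1=1$, $L_0=L_2=\sigma_i=0$ and $(x^*,y^*)=(0,0)$. Here $\gap=\E[-\bar x_T]$ and $\viol=a\cdot\gap$. Let all smoothing parameters equal $\nu\le\frac14$, use the step sizes \eqref{eq:steps}, and put $\rho=T^{-1/2}+a$. We claim that
\begin{equation}\label{eq:lower}
\gap\ge\tfrac12-\cO(\rho).
\end{equation}
In this proof implied constants depend only on $\nu$. Note that $\eta,\bar\eta,\tau=\Theta(\sqrt T)$ and $R=\cO(\sqrt T)$.

Let $u_{i,t}$ be the Gaussian variables in the first sample of round $t$. Then $x_t$ is the projection onto $X$ of $x_{t-1}+p_t-q_t$, where
\[
p_t=\frac{u_{0,t}^2+a\,y_{t,2}\,u_{2,t}^2}{\bar\eta}\ge0,\qquad q_t=\frac{y_{t,1}\,f_1(x_{t-1}+\nu u_{1,t})\,u_{1,t}}{\nu\bar\eta}\ge0 .
\]
Thus $d_t\le p_t-\min\{q_t,1+x_{t-1}\}$, while $\sum_td_t\ge-1$. Theorem~\ref{thm:main} gives $\E p_t\le(1+aR)/\bar\eta=\cO(\rho)$. It follows that
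\begin{equation}\label{eq:path}
\E\sum_{t=1}^T|d_t|=\cO(\rho T),\qquad\E\sum_{t=1}^T\min\{q_t,1+x_{t-1}\}=\cO(\rho T).
\end{equation}
The function $g_1$ is nondecreasing and $1$-Lipschitz, and $c_1=g_1(-1)>0$. So $\lambda_{t,1}\ge c_1-|d_t|$, and Lemma~\ref{lem:queue} gives
\[
\tau y_{t,1}\ge c_1t-\sum_{j=1}^t|d_j|-\Big\|\sum_{j=1}^t\delta_j\Big\|-\|\ell_t-\ell_{t-1}\| .
\]
The subtracted terms have mean $\cO(\rho T)$ by \eqref{eq:ell}, \eqref{eq:noise} and \eqref{eq:path}. By Markov's inequality, for each $t\ge T/2$ the event $\{\tau y_{t,1}\ge c_1T/4\}$ has probability $1-\cO(\rho)$. The event $\{\nu u_{1,t}\ge2\}$ has a fixed positive probability and is independent of $(x_{t-1},y_t)$. When both occur, $q_t\ge c_1T/(4\tau\bar\eta\nu^2)\ge c_2$ for some $c_2\in(0,1]$ depending only on $\nu$, and then $\min\{q_t,1+x_{t-1}\}\ge c_2(1+x_{t-1})$. So \eqref{eq:path} gives $\sum_{T/2\le t\le T}\E[1+x_{t-1}]=\cO(\rho T)$. Since all $x_t\le0$, this proves \eqref{eq:lower}.

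As $T\to\infty$ with $\nu$ fixed, $U_1,U_2\to0$. The right sides of \eqref{eq:printed}, with either $1$ or $T^{-1/2}$, therefore have limits at most $(2e^2+1)\beta(M_X)\le16M_X\nu^2$.

For $a=0$, the instance does not depend on $\nu$, and $\liminf_T\gap\ge\frac12$ for every $\nu\le\frac14$. Taking $\nu$ small refutes the first inequality with any fixed number in place of $M_X$.

Next fix $\nu$, and choose $a>0$ so small that $\liminf_T\gap\ge\frac14$. Then $\liminf_T\viol\ge a/4$. For $\theta\in(0,1]$, replace $X$, $x_0$, $f_i$, $\nu$, $M_i$, $L_i$ by $\theta X$, $\theta x_0$, $f_i(\cdot/\theta)$, $\theta\nu$, $M_i/\theta$, $L_i/\theta^2$. This leaves $\tau$, $b$ and $y_t$ unchanged, divides $\bar\eta$ by $\theta^2$, and multiplies $x_t$ by $\theta$. Hence $\gap$ and $\viol$ are unchanged, while $\beta(M_X)$ is multiplied by $\theta$. For small $\theta$ and large $T$, both inequalities fail.

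Finally, fix such $\theta$ and $T$, and multiply all the $f_i$ and their constants by $\mu>0$. The iterates do not change, and both sides of \eqref{eq:printed} are multiplied by $\mu$. As $\mu\to0$, every upper bound in conditions (10) and (11) of NB tends to infinity, except for $2/(n+3)^{3/2}=\frac14$. These conditions therefore hold for small $\mu$.
\end{proof}

\end{document}
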